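# Optimal Lifts through Homogeneous Cones Can Be Chosen Invariant under Triangular Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a convex cone $K$ is a linear image of a section of a homogeneous cone $C$. We prove that this representation can be made invariant under any triangular group of automorphisms of $K$ without increasing the rank of $C$, which is its optimal barrier parameter. The same holds within the symmetric cones and within the semidefinite cones. For every homogeneous $K$ we deduce an exact algebraic formula for the smallest order of a semidefinite lift. We also determine, up to a polynomial, the smallest barrier parameter of a lift through a symmetric cone. For certain homogeneous cones of dimension $2n+4$ and barrier parameter $3$, this parameter is of order $\sqrt n$. Finally, we show that the $n\times n$ matrix scaling cone, which is representable by $n^2$ exponential cones, requires homogeneous cones of rank $2^{\Omega(n)}$. All lower bounds concern exact representations.

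**Key words.** Homogeneous cone, symmetric cone, optimal barrier parameter, conic lift, semidefinite extension complexity, triangular group.

## 1. Introduction

We show that a smallest exact reformulation of a convex cone by homogeneous, symmetric or semidefinite cones can be found among those that respect a given triangular group of automorphisms. This turns questions about all possible reformulations into questions about representations of a group. In particular, it measures what is lost when homogeneous programming is reduced to symmetric cone programming.

By a *cone* we mean a nonempty open convex cone without straight lines, in a real vector space of finite positive dimension. The interior of the dual of $K$ is denoted by $K^*$, and $S^N_{++}$ is the cone of real positive definite matrices of order $N$. Given a self-concordant barrier with parameter $\theta$ for $K$, an interior-point method reduces the duality gap of

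$$\min\{\langle c,x\rangle:\ Ax=b,\ x\in\overline K\}$$

by a constant factor in $O(\sqrt\theta)$ iterations [1].

A cone is *homogeneous* if its linear automorphisms act transitively on it, and *symmetric* if it is also self-dual. Güler and Tunçel [2] proved that the optimal parameter of a homogeneous cone is its rank. Shevchenko [3] computed the Fenchel conjugate of their barrier recursively, using its invariance under the automorphisms supplied by the Siegel construction. Thus optimal primal and dual barriers are explicit for all homogeneous cones.

On the other hand, Chua [4] and Faybusovich [5] showed that every homogeneous cone is a section of a semidefinite cone; see also [6]. The order of the matrices in such a description can be much larger than the rank. This leaves open whether auxiliary variables, together with the other symmetric cones, could always recover a parameter comparable to the rank. If so, the barriers of [2, 3] would offer no essential gain in parameter over the self-scaled barriers of symmetric cones.

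**Definition 1.1.** A *lift* of a cone $K\subset V$ through a cone $C\subset W$ is a pair $(L,\pi)$, where $L\subset W$ is a subspace and $\pi:L\to V$ is a linear map, such that the closure of $\pi(L\cap\overline C)$ is $\overline K$. We write $\operatorname{psd}(K)$ for the least $N$ such that $K$ has a lift through $S^N_{++}$. We write $\operatorname{sym}(K)$ for the least rank of a symmetric cone through which $K$ has a lift.

By Lemma 2.1 below, omitting the closure does not change these numbers. Neither does allowing affine subspaces and affine maps, as in [7]. Indeed, let $\overline K=\pi(E\cap\overline C)$ with $E$ and $\pi$ affine. If $0\in E$, then $\pi(0)$ is the apex of $\overline K$, so $\pi$ is linear. Otherwise extend $\pi$ linearly to $L=\operatorname{span}E$ and pick $w_0\in E\cap\overline C$ with $\pi w_0=0$. For $w\in L\cap\overline C$ and large $s$, the point $w+sw_0$ is a positive multiple of a point of $E\cap\overline C$, so $\pi w\in\overline K$.

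**Definition 1.2.** A group of linear transformations is *triangular* if, in some basis, all its elements are lower triangular matrices with positive diagonal. A lift is *invariant* under a group $T\subset Aut(K)$ if there is a continuous homomorphism $\rho:T\to Aut(C)$ such that

$$\rho(t)L=L,\qquad \pi\rho(t)w=t\pi w\qquad\text{for all } t\in T,\ w\in L. \tag{1}$$

Invariant lifts, also called symmetric or equivariant lifts, were studied by Yannakakis [8], by Gouveia, Parrilo and Thomas [7], and by Fawzi, Saunderson and Parrilo [9]. In that work invariance is an assumption, and for finite groups it can be very costly [10]. In Section 2 we prove that for triangular groups it costs nothing. The proof combines two known ideas: rescaling a lift to make it bounded, as done for semidefinite factorizations by Briët, Dadush and Pokutta [11], and the argument of Borel's fixed point theorem [12].

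The closest earlier results are those of Scheiderer [13] and of Bodirsky, Kummer and Thom [14], who extract structured sums of squares from arbitrary semidefinite lifts in order to decide whether a lift exists. Our theorem also preserves the size of the lift, and it applies to every homogeneous $C$.

In Section 3 we take $K$ homogeneous and identify $\operatorname{psd}(K)$ with the least dimension of a certain kind of representation of its triangular algebra. We also prove that

$$\max\{r,\ 1+\sqrt{\delta/2}\}\ \le\ \operatorname{sym}(K)\ \le\ r+\binom r2(\delta+2),$$

where $r$ is the rank of $K$ and $\delta$ is the dimension of the square of the nilpotent part of that algebra. Since $\delta$ is unbounded already for $r=3$, the parameter of the barriers in [2, 3] cannot in general be matched by an exact symmetric reformulation. The bounds of Fawzi [15], Averkov [16] and Saunderson [17] are of a different kind: they concern the largest factor of a product of cones, not its total rank.

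Section 4 contains two applications. The first is the exact value of $\operatorname{psd}(K)$ for the epigraphs of matrix norms considered in [2, 3]. The second is an exponential lower bound for a cone arising in matrix scaling. Superpolynomial bounds for semidefinite lifts were obtained by Lee, Raghavendra and Steurer [18] for polytopes of NP-hard problems. Our cone is tractable by interior-point methods.

## 2. Invariance of Optimal Lifts under Triangular Groups

We first record the structure theory of Vinberg [19], in the normalization of [4, 20]. To a homogeneous cone $K\subset V$ of rank $r$ there corresponds an associative algebra of generalized lower triangular matrices

$$\mathcal T=\bigoplus_{1\le i\le j\le r}\mathcal T_{ji},\qquad \mathcal T_{ii}=\mathbb R,$$

with an inner product for which the summands are orthogonal. We fix one such algebra for each homogeneous cone. It has the following properties.

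**(H1)** Products follow the matrix rule, and $|uv|=|u||v|$ for $u\in\mathcal T_{kj}$, $v\in\mathcal T_{ji}$.

**(H2)** The group $T_K$ of elements with positive diagonal acts on $V$, polynomially in $t$, as a triangular group of automorphisms of $K$. The action is simply transitive on $K$, and the adjoint action is transitive on $K^*$.

**(H3)** There are $e_K\in K$ and $e_K^*\in K^*$ such that $\langle te_K,e_K^*\rangle=|t|^2$ for all $t\in T_K$.

**(H4)** There is a decomposition $V=\bigoplus_{i\le j}V_{ji}$ such that a diagonal $t$ acts on $V_{ji}$ by the scalar $t_{ii}t_{jj}$. If $x\in\overline K$ and $x_{ji}\ne0$, then $x_{ii}\neq0$ and $x_{jj}\ne0$.

For $S^N_{++}$ the group consists of the maps $X\mapsto RXR^T$, where $R$ is lower triangular with positive diagonal. The optimal barrier of [2] is $F_K(te_K)=-2\sum_i\log t_{ii}$. It changes by an additive constant under each element of $T_K$, and $e^{-F_K}$ is semialgebraic.

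The relative interior of a nonzero face of a homogeneous cone is homogeneous, of no larger rank [20]. The dual of a homogeneous cone is homogeneous of the same rank [19]. Both operations preserve the class of symmetric cones and the class of cones $S^N_{++}$, up to isomorphism [21].

From real algebraic geometry [22] we use the Tarski–Seidenberg theorem and the fact that a bounded semialgebraic function of one variable has a limit at $+\infty$.

**Definition 2.1.** A *minor* of $C$ is a cone obtained by finitely many (possibly zero) operations of two kinds: passing to the relative interior of a nonzero face, and passing to the dual of a nonzero face of the dual cone. A lift is *proper* if $L\cap C\ne\emptyset$ and $\ker\pi\cap\overline C=\{0\}$.

The following theorem is the main result of the paper.

**Theorem 2.1.** *Let $K$ be a cone that has a lift through a homogeneous cone $C$, and let $T\subset Aut(K)$ be a triangular group. Then $K$ has a proper $T$-invariant lift through a minor $C'$ of $C$. The homomorphism $\rho$ in (1) is injective, takes values in $T_{C'}$, and is semialgebraic if $T$ is.*

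*In particular, $C'$ is homogeneous of rank at most that of $C$. It is symmetric if $C$ is symmetric, and it is a semidefinite cone if $C$ is one.*

The proof uses three lemmas.

**Lemma 2.1.** *If $K$ has a lift through $C$, then it has a proper lift through a minor of $C$. For a proper lift through $C$:*

*(i) $\pi(L\cap C)=K$ and $\pi(L\cap\overline C)=\overline K$, and the fibers of $\pi$ in $L\cap\overline C$ are compact;*

*(ii) for every $y\in\overline{K^*}$ there is $B\in\overline{C^*}$ such that $\langle w,B\rangle=\langle\pi w,y\rangle$ on $L$, and one can take $B\in C^*$ if $y\in K^*$.*

*Proof.* If $L\cap C=\emptyset$, then $L\cap\overline C$ lies in a proper face, and we replace $C$ by the relative interior of that face.

If $L\cap C\neq\emptyset$, then $\pi(L\cap C)=K$, because linear maps commute with taking relative interiors. Suppose that $0\ne c\in\ker\pi\cap\overline C$. Put $C_1=C+\mathbb Rc$, and let $M$ be the lineality space of $C_1$. We still have $\pi(L\cap C_1)=K$. Since $K$ contains no line, $\pi(L\cap M)=0$. Hence the lift descends to $C_1/M$, which is the dual of the face $\overline{C^*}\cap c^\perp$. Each replacement lowers the dimension, so we arrive at a proper lift.

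For a proper lift there is $\varepsilon>0$ with $|\pi w|\ge\varepsilon|w|$ on $L\cap\overline C$, and (i) follows. Since $L$ meets $C$, restriction to $L$ maps $\overline{C^*}$ onto the closed dual of $L\cap\overline C$, and therefore maps $C^*$ onto its interior. The functional $\langle\pi\,\cdot\,,y\rangle$ belongs to this closed dual, and to its interior if $y\in K^*$. This proves (ii). □

Now let $C$ be homogeneous and fix $x_0\in K$. Let $\mathcal P$ be the set of proper lifts through $C$ with a fixed value of $\dim L$, and assume that it is nonempty. We identify a lift with the graph of $\pi$, a point of a Grassmannian of $W\oplus V$. The cones $C$ and $K$ are semialgebraic, and hence so is $\mathcal P$. The group $T_C$ acts on $\mathcal P$ by

$$g(L,\pi)=(gL,\pi g^{-1}).$$

The *center* of a proper lift is the unique minimizer of $F_C$ on the bounded set $\{w\in L\cap C:\pi w=x_0\}$. The lift is *normalized* if its center is $e_C$. By the invariance of $F_C$, the action of $g$ moves the center from $w$ to $gw$. Therefore exactly one $g\in T_C$ normalizes a given lift.

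**Lemma 2.2.** *The center depends continuously and semialgebraically on the lift. The set $\mathcal X\subset\mathcal P$ of normalized lifts is compact and semialgebraic.*

*Proof.* Semialgebraicity follows from the Tarski–Seidenberg theorem. Every $\pi$ is onto, so the affine space $\pi^{-1}(x_0)$ depends continuously on the lift. The center is the only critical point of $F_C$ on this space, and it is nondegenerate. Continuity follows from the implicit function theorem.

Put $s=-\nabla F_C(e_C)\in C^*$. A lift is normalized if and only if, for some $y\in V^*$,

$$e_C\in L,\qquad \pi e_C=x_0,\qquad \langle w,s\rangle=\langle\pi w,y\rangle\quad\text{for all } w\in L. \tag{2}$$

In this case $y\in\overline{K^*}$ and $\langle x_0,y\rangle=\langle e_C,s\rangle$, so $y$ lies in a fixed compact set. Choose $\varepsilon>0$ such that $e_C\pm w\in C$ whenever $|w|\le\varepsilon$. For such $w\in L$, the point $\pi w$ lies in the compact set $(\overline K-x_0)\cap(x_0-\overline K)$. Thus $\|\pi\|$ is bounded on $\mathcal X$.

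Every sequence in $\mathcal X$ therefore has a subsequence $(L_k,\pi_k)$ converging to the graph of a linear map $\pi:L\to V$, with $y_k\to y$. The limit satisfies (2). In particular, $L$ meets $C$ and $\ker\pi\cap\overline C=\{0\}$.

It remains to check that the limit is a lift. Every point of $L\cap C$ is a limit of points of $L_k\cap C$, so $\pi(L\cap\overline C)\subset\overline K$. Conversely, for $x\in\overline K$ choose $w_k\in L_k\cap\overline C$ with $\pi_kw_k=x$. The numbers $\langle w_k,s\rangle=\langle x,y_k\rangle$ are bounded, and hence so are the points $w_k$. Any limit point is a preimage of $x$ in $L\cap\overline C$. □

The next lemma is a semialgebraic form of Borel's theorem.

**Lemma 2.3.** *Let a semialgebraic triangular group $T$ act by homeomorphisms on a nonempty compact semialgebraic set $\mathcal X$, and suppose that the map $T\times\mathcal X\to\mathcal X$ is semialgebraic. Then $T$ has a fixed point.*

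*Proof.* List the positions of a lower triangular matrix, beginning with the diagonal and continuing with the successive subdiagonals. Let $T_j$ be the subgroup of $T$ whose elements agree with the identity matrix in the first $j$ positions. The entry in position $j+1$ defines a homomorphism $\chi$ from $T_j$ to the multiplicative group $\mathbb R_{++}$ or to the additive group $\mathbb R$. Its kernel is $T_{j+1}$. Its image is semialgebraic, so it is finite or contains an interval. Hence the image is trivial or is the whole group.

The last subgroup in this chain is trivial. Suppose that $T_{j+1}$ fixes $p$. If $\chi$ is trivial, then $T_j$ fixes $p$. Otherwise $\gamma(\chi(t))=tp$ defines a semialgebraic curve in $\mathcal X$, which has a limit $q$ at $+\infty$. Each $t\in T_j$ reparametrizes $\gamma$ by a dilation or a translation. By continuity, $tq=q$. Descending induction on $j$ completes the proof. □

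*Proof of Theorem 2.1.* By Lemma 2.1 we may assume that the given lift is proper. Enlarge $T$ to the group of all automorphisms of $K$ that are lower triangular with positive diagonal in the given basis. This group is semialgebraic.

The action $(L,\pi)\mapsto(L,t\pi)$ of $T$ on $\mathcal P$ commutes with that of $T_C$. Followed by normalization, it defines an action of $T$ on $\mathcal X$. By Lemmas 2.2 and 2.3 there is a fixed point $(L,\pi)$.

Let $\rho(t)\in T_C$ be the element that normalizes $(L,t\pi)$. It is continuous and semialgebraic in $t$. The fixed point property says that $(\rho(t)L,\,t\pi\rho(t)^{-1})=(L,\pi)$, which is (1). Any element of $T_C$ satisfying (1) normalizes $(L,t\pi)$, so it is unique. This implies $\rho(tt')=\rho(t)\rho(t')$. Since $\pi$ is onto, $\rho$ is injective. □

**Corollary 2.1.** *Suppose in Theorem 2.1 that $D\subset T$ is a semialgebraic subgroup that is semialgebraically isomorphic to $\mathbb R^k_{++}$. Then the lift can be chosen so that $\rho(D)$ consists of diagonal elements of $T_{C'}$.*

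*Proof.* Let $\rho(D)$ act on the algebra of $C'$ by left multiplication. Each factor of $\mathbb R^k_{++}$ acts by $s\mapsto\exp(\xi\log s)$, where $\xi$ has real eigenvalues. A nontrivial Jordan block of $\xi$ would make $\log s$ semialgebraic. Hence $\rho(D)$ generates a commutative semisimple subalgebra. By the Wedderburn–Malcev theorem, some $g\in T_{C'}$ with unit diagonal conjugates it into the diagonal subalgebra. Replace $(L,\pi)$ by $g(L,\pi)$. □

**Remark 2.1.** Theorem 2.1 gives a short proof of Scheiderer's theorem [13] that cones of nonnegative polynomials need not have semidefinite lifts. Let $\overline K$ consist of the nonnegative polynomials of degree at most $2d$ on $\mathbb R^k$. Translations of the argument form a triangular group. If $K$ has a semidefinite lift, take an invariant one, with $\rho(z)X=R(z)XR(z)^T$. A semialgebraic representation $R$ of the additive group $\mathbb R^k$ has polynomial entries. By Lemma 2.1, applied to $f\in\overline K$ and to evaluation at $0$,

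$$f(z)=\operatorname{Tr}\big(BR(z)AR(z)^T\big)$$

with $A,B\succeq0$. Thus every $f\in\overline K$ is a sum of squares. By Hilbert's theorem this is false for $k=2$, $2d=6$.

## 3. Optimal Semidefinite and Symmetric Lifts of Homogeneous Cones

In this section $K$ is homogeneous of rank $r$, with algebra $\mathcal T$ and group $T=T_K$. We put

$$\mathcal N=\bigoplus_{i<j}\mathcal T_{ji},\qquad \delta(K)=\dim\mathcal N^2,$$

where $\mathcal N^2$ is the span of the products of two elements of $\mathcal N$. In [3], invariance reduces self-concordance to an inequality at one point. Here it reduces the existence of a lift to an identity for one primal and one dual point.

**Theorem 3.1.** *Let $K$ and $C$ be homogeneous cones. Suppose that there are a homomorphism $\rho:T\to Aut(C)$ and points $A\in\overline C$, $B\in\overline{C^*}$ such that*

$$\langle\rho(t)A,B\rangle=|t|^2\qquad\text{for all }t\in T. \tag{3}$$

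*Then $K$ has a lift through $C$.*

*Conversely, if $K$ has a lift through $C$, then (3) holds for a minor $C'$ of $C$, with $A\in C'$ and $B\in C'^*$. Here $\rho:T\to T_{C'}$ is continuous and injective, and it takes diagonal elements to diagonal elements.*

*Proof.* Assume (3), and let $L$ be the span of $\rho(T)A$. For $w=\sum_k c_k\rho(t_k)A$ put $\pi w=\sum_k c_kt_ke_K$. By (3) and (H3),

$$\langle\rho(t)w,B\rangle=\langle\pi w,t^*e_K^*\rangle\qquad\text{for all }t\in T.$$

The points $t^*e^*_K$ fill $K^*$. Hence $\pi$ is well defined and $\pi(L\cap\overline C)\subset\overline K$. This image contains $Te_K=K$, so $(L,\pi)$ is a lift.

For the converse, take the lift given by Theorem 2.1 and Corollary 2.1. By Lemma 2.1 there are $A\in L\cap C'$ with $\pi A=e_K$, and $B\in C'^*$ extending $\langle\pi\,\cdot\,,e^*_K\rangle$. Now (3) follows from (1) and (H3). □

For semidefinite cones, identity (3) can be linearized.

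**Definition 3.1.** An *isometric representation* of $\mathcal T$ of type $(N_1,\dots,N_r)$ consists of linear maps $R_{ji}:\mathcal T_{ji}\to\mathbb R^{N_j\times N_i}$ and positive semidefinite matrices $B_j$ of order $N_j$ such that

$$R_{ii}(1)=I,\qquad R_{kj}(u)R_{ji}(v)=R_{ki}(uv),\qquad \operatorname{Tr}\big(R_{ji}(v)^TB_jR_{ji}(v)\big)=|v|^2$$

for all $i\le j\le k$, $u\in\mathcal T_{kj}$ and $v\in\mathcal T_{ji}$.

**Theorem 3.2.** *For every homogeneous cone $K$, the number $\operatorname{psd}(K)$ is the minimum of $N_1+\dots+N_r$ over all isometric representations of $\mathcal T$. Every such representation satisfies*

$$N_iN_j\ge\dim\mathcal T_{ji}. \tag{4}$$

*Proof.* The maps $R_{ji}$ are injective, which gives (4). Given a representation, let $R(t)$ be the block triangular matrix with blocks $R_{ji}(t_{ji})$. Then (3) holds with $\rho(t)X=R(t)XR(t)^T$, $A=I$ and $B=\operatorname{diag}(B_1,\dots,B_r)$. Thus $\operatorname{psd}(K)\le\sum N_i$.

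Conversely, let $N=\operatorname{psd}(K)$. Theorem 3.1 gives a continuous homomorphism $R$ from $T$ to the lower triangular matrices of order $N$ with positive diagonal, and $A,B\in S^N_{++}$, such that

$$\operatorname{Tr}\big(BR(t)AR(t)^T\big)=|t|^2. \tag{5}$$

Since $A$ and $B$ are positive definite, there is a constant $c$ with

$$\|R(t)\|\le c|t|. \tag{6}$$

We first examine the diagonal elements $d=\operatorname{diag}(d_1,\dots,d_r)$. The matrix $R(d)$ is diagonal, and its entries are monomials $d^{\beta_1},\dots,d^{\beta_N}$ with exponents $\beta_p\in\mathbb R^r$. By (6), each $\beta_p$ is nonnegative and has coordinate sum $1$. Let $U_i\subset\mathbb R^N$ be the coordinate subspace on which $R(d)$ acts as $d_i$. Put $N_i=\dim U_i$, so that $\sum N_i\le N$. Let $A_i$ and $B_i$ be the corresponding principal submatrices of $A$ and $B$.

A vertex of the simplex is not the midpoint of two distinct points of it. Comparing the coefficients of $d_i^2$ in (5) therefore gives

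$$\operatorname{Tr}(B_iA_i)=1. \tag{7}$$

Next we examine the group $1+\mathcal N$. Its Lie algebra is $[\mathcal T,\mathcal T]$, so $R$ maps it to unipotent matrices. The exponential and the logarithm are polynomial on unipotent groups, and hence $R(1+v)$ is a polynomial in $v$. By (6), this polynomial has degree at most one. Thus

$$R(1+v)=I+Q(v)$$

with $Q$ linear. The homomorphism property gives $Q(u)Q(v)=Q(uv)$.

Let $v\in\mathcal T_{ji}$ with $i<j$. Apply (6) to $t=(1+sv)d$, divide by $s$, and let $s\to\infty$. We obtain

$$\|Q(v)R(d)\|\le c\,d_i|v|\qquad\text{for all }d.$$

A nonconstant monomial is unbounded, so $Q(v)$ annihilates every coordinate vector outside $U_i$. Moreover, $R(d)Q(v)R(d)^{-1}=(d_j/d_i)Q(v)$, so $Q(v)$ maps $U_i$ into $U_j$. Denote this block by $Q_{ji}(v)$. For $t=1+sv$, the coefficient of $s^2$ in (5) gives

$$\operatorname{Tr}\big(B_jQ_{ji}(v)A_iQ_{ji}(v)^T\big)=|v|^2. \tag{8}$$

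By (7) and (8), the maps $R_{ji}(v)=A_j^{-1/2}Q_{ji}(v)A_i^{1/2}$, with $R_{ii}(1)=I$, and the matrices $A_j^{1/2}B_jA_j^{1/2}$ form an isometric representation. □

A symmetric cone of bounded rank can have any dimension, because it can have second-order cones among its factors. The next theorem shows that $\delta(K)$ measures what such factors cannot absorb.

**Theorem 3.3.** *Let $K$ be a homogeneous cone of rank $r$, and put $\delta=\delta(K)$. Then*

$$\max\{r,\ 1+\sqrt{\delta/2}\}\ \le\ \operatorname{sym}(K)\ \le\ r+\binom r2(\delta+2).$$

*Consequently, a family of homogeneous cones has lifts through symmetric cones of bounded rank if and only if both $r$ and $\delta$ are bounded on it.*

*Proof.* Let $m=\operatorname{sym}(K)$. Theorem 3.1 embeds $T$ in $T_C$ for a symmetric cone $C$ of rank $m$. The embedding preserves diagonal elements, so $r\le m$. The second derived algebra of the Lie algebra $\mathcal T$ is $[\mathcal N,\mathcal N]=\mathcal N^2$. Therefore $\delta(K)\le\delta(C)$.

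Consider an irreducible factor of $C$ of rank $m_k$. Its off-diagonal spaces have a common dimension $a_k$, so it contributes $a_k\binom{m_k-1}2$ to $\delta(C)$. By the classification of symmetric cones [21], either $m_k\le2$, or $a_k\le4$, or $(m_k,a_k)=(3,8)$. In every case the contribution is at most $2(m_k-1)^2$. Summing over the factors gives $\delta\le2(m-1)^2$.

For the upper bound we construct data satisfying (3). Call $j$ *terminal* if $\mathcal T_{kj}=0$ for all $k>j$. For $i<j$ with $j$ terminal, let $\mathcal E_{ji}$ be the orthogonal complement of $\mathcal N^2\cap\mathcal T_{ji}$ in $\mathcal T_{ji}$. For all other pairs $i\le j$ put $\mathcal E_{ji}=0$. Write $\hat t_{ji}$ for the orthogonal projection of $t_{ji}$ onto $\mathcal E_{ji}$.

The $i$th column $\bigoplus_{j}\mathcal T_{ji}$ is a left $\mathcal T$-module, and $\bigoplus_j\mathcal E_{ji}$ is a submodule. Let $U_i$ be the quotient, with the quotient inner product. Each $j>i$ contributes at most $\delta$ to its dimension. This is clear if $j$ is terminal. Otherwise, by (H1), multiplication by a nonzero element of some $\mathcal T_{kj}$ with $k>j$ embeds $\mathcal T_{ji}$ in $\mathcal N^2$. Hence $\dim U_i\le1+(r-i)\delta$.

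The group $T$ acts by congruence on the positive definite cone of $U_i$. Take $A=\xi\xi^T$, where $\xi$ is the class of $1\in\mathcal T_{ii}$, and $B=I$. This factor contributes

$$\sum_{j\ge i}\big(|t_{ji}|^2-|\hat t_{ji}|^2\big)$$

to the left-hand side of (3).

For each nonzero $\mathcal E_{ji}$, add the second-order cone

$$\{(x,u,\tau)\in\mathbb R\times\mathcal E_{ji}\times\mathbb R:\ \tau x>|u|^2,\ \tau>0\}.$$

With $(\alpha,a,\gamma)=(t_{ii},\hat t_{ji},t_{jj})$, let $t$ act on it by

$$(x,u,\tau)\mapsto\big(\gamma^2x+2\gamma\langle a,u\rangle+\tau|a|^2,\ \ \alpha(\gamma u+\tau a),\ \ \alpha^2\tau\big).$$

The projection onto $\mathcal E_{ji}$ annihilates $\mathcal N^2$, so the triple associated with $tt'$ is $(\alpha\alpha',\,\alpha'a+\gamma a',\,\gamma\gamma')$. Hence this is an action by automorphisms. With $A=(0,0,1)$ and $B$ the coordinate $x$, it contributes $|\hat t_{ji}|^2$.

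The product of all these cones is symmetric and satisfies (3). Its rank is at most $r+\binom r2\delta+2\binom r2$. □

The two bounds in Theorem 3.3 are polynomially related. We do not determine the sharp dependence on $r$ and $\delta$.

## 4. Some Examples

The first example is a homogeneous cone. The second applies Theorem 2.1 to a triangular group that is far from transitive.

**Example 4.1.** *(Epigraphs of matrix norms)* Let

$$K_{m,n}=\{(x,u,\tau)\in S^m\times\mathbb R^{n\times m}\times\mathbb R:\ \tau x-u^Tu\in S^m_{++},\ \tau>0\}.$$

This cone has rank $m+1$, and its optimal primal and dual barriers are given in [3, Example 4.2]. Its algebra consists of the matrices

$$\begin{pmatrix}\alpha I_n&0\\ a^T&g\end{pmatrix},\qquad a\in\mathbb R^{n\times m},\quad g\text{ lower triangular of order }m.$$

Thus $\dim\mathcal T_{j1}=n$ for $j=2,\dots,m+1$, and $\delta=(m-1)n+\binom{m-1}2$. We claim that

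$$\operatorname{psd}(K_{m,n})=\min_{b\in\mathbb N,\ b\ge1}\big(b+m\lceil n/b\rceil\big). \tag{9}$$

The lower bound is (4) with $b=N_1$. For the upper bound, put $q=\lceil n/b\rceil$. Append zero rows to $u$ and split it into blocks $u_1,\dots,u_q\in\mathbb R^{b\times m}$. With $\tilde u=(u_1\ \cdots\ u_q)$, consider

$$\begin{pmatrix}\tau I_b&\tilde u\\ \tilde u^T&Y\end{pmatrix}\succ0,\qquad x=Y_{11}+\dots+Y_{qq},$$

where the $Y_{kk}$ are the diagonal blocks of order $m$. These conditions imply $x\succ u^Tu/\tau$. Conversely, for a point of $K_{m,n}$ they hold with

$$Y=\tilde u^T\tilde u/\tau+q^{-1}I_q\otimes(x-u^Tu/\tau).$$

This proves (9). Taking $b=\lceil\sqrt{mn}\rceil$ and using Theorem 3.3, we obtain

$$1+\sqrt{(m-1)n/2}\ \le\ \operatorname{sym}(K_{m,n})\ \le\ 2\sqrt{mn}+m+1.$$

In particular, $K_{2,n}$ has dimension $2n+4$ and optimal barrier parameter $3$, whereas its best lift through a symmetric cone has parameter $\Theta(\sqrt n)$.

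For $m=1$, formula (9) says that the second-order cone of dimension $n+2$ has $\operatorname{psd}=\lceil2\sqrt n\rceil$. This also shows that triangularity cannot be dropped from Theorem 2.1. A lift through $S^N_{++}$ that is invariant under the rotation group $SO(n+1)$ gives a faithful $N$-dimensional representation of its Lie algebra. For $n\ge6$ this forces $N\ge n+1$.

**Example 4.2.** *(Matrix scaling)* Let $D$ be the group of pairs $(x,y)\in\mathbb R^n_{++}\times\mathbb R^n_{++}$ with $\prod x_k=\prod y_l=1$. Define the cone

$$M_n=\Big\{(c,\tau)\in\mathbb R^{n\times n}_{++}\times\mathbb R:\ \tau<\inf_{(x,y)\in D}\sum_{k,l}c_{kl}x_ky_l\Big\},$$

where $c$ ranges over matrices with positive entries. By Sinkhorn's theorem, the infimum is attained at a pair for which all row and column sums of $(c_{kl}x_ky_l)$ are equal.

The cone $M_n$ has a lift through $n^2$ three-dimensional exponential cones, so it can be handled with an explicit barrier of parameter $3n^2$. Following [23], take $p\ge0$ with all row and column sums equal, and impose

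$$z_{kl}\le p_{kl}\big(1+\log(c_{kl}/p_{kl})\big),\qquad \tau=\sum z_{kl}.$$

These constraints give $c_{kl}x_ky_l\ge z_{kl}+p_{kl}\log(x_ky_l)$. Summation gives $\sum c_{kl}x_ky_l\ge\tau$ on $D$, and equality is possible when $p$ is the Sinkhorn scaling of $c$.

The cone also has a semidefinite lift. Apply Birkhoff's decomposition to the scaled matrix. Together with the arithmetic-geometric mean inequality, this shows that $\overline{M_n}$ is the closure of the sum, over all permutations $\sigma$, of the sets

$$\Big\{(c,\tau):\ c\ge0\text{ is supported on }\sigma,\ \ \tau\le n\prod_kc_{k\sigma(k)}^{1/n}\Big\}.$$

Each of them is representable by second-order cones [1]. However, no lift through a homogeneous cone is small.

**Theorem 4.1.** *Let $n\ge3$. If $M_n$ has a lift through a homogeneous cone $C$, then*

$$\operatorname{rank}C\ \ge\ \binom n{\lceil n/4\rceil}.$$

*In particular, $\operatorname{psd}(M_n)\ge\operatorname{sym}(M_n)\ge2^{\Omega(n)}$.*

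*Proof.* The group $D$ acts on $M_n$ by $c_{kl}\mapsto x_ky_lc_{kl}$, leaving $\tau$ fixed. Its positive characters are

$$(x,y)^\beta=\prod_kx_k^{\lambda_k}\prod_ly_l^{\mu_l},\qquad\beta=(\lambda,\mu),$$

where $\lambda,\mu\in\mathbb R^n$ have zero coordinate sum. We call $\beta$ the weight. The coordinate $\tau$ has weight $0$. The coordinate $c_{kl}$ has weight $(\varepsilon_k,\varepsilon_l)$, where $\varepsilon_k$ is the $k$th unit vector minus $(1/n,\dots,1/n)$.

By Theorem 2.1 and Corollary 2.1, we may assume that the lift is proper and $D$-invariant, and that $\rho(x,y)$ is diagonal with entries $(x,y)^{\beta_i}$. Write $\beta_i=(\lambda^i,\mu^i)$ for $1\le i\le\operatorname{rank}C$. By (H4), the space $W_{ji}$ has weight $\beta_i+\beta_j$.

Fix a permutation $\sigma$, with matrix $P_\sigma$. By the arithmetic-geometric mean inequality, $(P_\sigma,n)\in\overline{M_n}$. Choose a preimage $w\in L\cap\overline C$ and put $I=\{i:w_{ii}\ne0\}$.

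The subgroup of $D$ defined by $y_{\sigma(k)}=1/x_k$ fixes $(P_\sigma,n)$. The orbit of $w$ under this subgroup lies in a compact fiber, so every weight occurring in $w$ is trivial on the subgroup. In particular,

$$\mu^i_{\sigma(k)}=\lambda^i_k\qquad\text{for all } i\in I \text{ and all }k. \tag{10}$$

We claim that for some $i\in I$ no value occurs more than $3n/4$ times among the coordinates of $\lambda^i$. Suppose the contrary. If more than $n/2$ coordinates of a vector $\lambda$ are equal, denote their value by $v(\lambda)$. For $i,j\in I$, the vectors $\lambda^i$ and $\lambda^j$ take their majority values simultaneously in more than $n/2$ positions. Hence

$$v(\lambda^i+\lambda^j)=v(\lambda^i)+v(\lambda^j).$$

Let $g\in T_C$ be diagonal, with $g_{ii}=2^{\,nv(\lambda^i)}$ for $i\in I$ and $g_{ii}=1$ otherwise. By (H4), $w_{ji}=0$ unless $i,j\in I$. Therefore $g$ multiplies each nonzero weight component of $w$, of weight $(\lambda,\mu)$, by the scalar $2^{\,nv(\lambda)}$. These components lie in $L$, because $L$ is $D$-invariant. Thus $gw\in L\cap\overline C$.

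The map $\pi$ preserves weights, and $v(\varepsilon_k)=-1/n$, $v(0)=0$. It follows that

$$\pi(gw)=(P_\sigma/2,\ n).$$

This is impossible, since $\tau\le\sum c_{kl}$ on $\overline{M_n}$. The claim is proved.

We finish with a count of the type used by Jerrum and Snir [24] for monotone circuits. Assign to each $\sigma$ an index $i$ given by the claim. Every level set of $\lambda^i$ has at most $3n/4$ elements. Hence some union $S$ of level sets satisfies $n/4\le|S|\le3n/4$: take one level set of size at least $n/4$ if there is one, and otherwise add level sets until this size is reached. The set $S$ can be chosen to depend only on $i$. By (10),

$$\sigma(S)=\{l:\ \mu^i_l=\lambda^i_k\text{ for some }k\in S\},$$

which also depends only on $i$. So each index is assigned to at most

$$|S|!\,(n-|S|)!\ \le\ n!\Big/\binom n{\lceil n/4\rceil}$$

permutations. Since there are $n!$ permutations, the theorem follows. □
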